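# Does the Geometry Found by Adam Make Gradient Descent Faster?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Malik and Li observed that Adam steers transformers toward regions where the diagonal of the loss Hessian is uniform, and that SGD progresses faster from an Adam iterate than from its own iterate with the same loss. They suggested that the first effect explains the second. We prove both effects, and the link between them, for multi-head linear attention. Run Adam and SGD with momentum from a Gaussian initialization of scale $\alpha$, and stop them at the same loss early in training. The max-to-median ratio of the Hessian diagonal is then $O(1)$ for Adam and $\Omega(\alpha^{-4})$ for SGD. This gap also holds for squared-ReLU and gated networks. Now run the *same* gradient descent from both checkpoints, on any analytic strongly convex task that one head cannot solve. From all but a vanishing fraction of the points near Adam's checkpoint, it reaches the global minimum to any fixed accuracy in $O(\log(1/\alpha))$ steps. From every point near the SGD checkpoint, it needs $\Omega(1/\alpha)$ steps. The result requires one explicit inequality between layerwise learning rates, whose constant is sharp.

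## 1 Introduction

Training a neural network means minimizing a non-convex loss, and on transformers Adam [16] does this much faster than stochastic gradient descent with momentum (SGD+M). Most explanations concern the steps that Adam takes: it rescales the gradient, and so copes with badly scaled curvature. Such explanations say nothing about what happens once Adam is switched off.

Jiang, Malik and Li [12] proposed that Adam also moves to better places. For the Hessian entries $H_{ii}$ of one layer, they introduced the statistic

$$R_{\rm med}(\theta)=\frac{\max_i|H_{ii}(\theta)|}{\operatorname{median}_i|H_{ii}(\theta)|},\tag{1}$$

and found it smaller along Adam trajectories than along SGD+M trajectories in language models. Their motivation was a restart experiment. They took one iterate of each method, with equal losses, and ran SGD+M from both. The run from Adam's iterate did better.

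Their theorem concerns a two-layer linear network of width $d$, where $R_{\rm med}$ is $1+o(1)$ for Adam and $\Omega(\log d)$ for SGD+M. It does not address speed, for which their evidence is a correlation, and they left key–query–value models open. The question behind their proposal therefore remained:

> *Does Adam reach a region in which ordinary gradient descent is fast, and does the Hessian diagonal detect that region?*

We make the following contributions.

- We prove a polynomial gap in $R_{\rm med}$ at equal loss for a broad class of nonlinear networks, assuming only that the data are nondegenerate (Theorem 1).
- Our main result establishes the outcome of the restart experiment for multi-head linear attention, with $O(\log(1/\alpha))$ steps against $\Omega(1/\alpha)$ (Theorem 2). It holds simultaneously for the training task and for unrelated new tasks. The constant in its learning-rate condition is sharp (Proposition 1).
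- We show that a bounded $R_{\rm med}$ in the key layer certifies fast convergence of gradient descent with suitable layerwise rates, however the point was reached (Theorem 3 and Corollary 1).

## 2 Related work

**Existing analyses of adaptive methods.** Adam's advantage has been attributed to heterogeneous Hessian blocks [24], class imbalance [19] and degenerate minima [3]. Closest to our analysis of Adam, Jacobs et al. [11] show that sign gradient flow escapes saddles quickly in deep diagonal networks. Dragutinović et al. [7] show that spectral gradient flow learns all heads of a linear attention model at once. These results concern the adaptive method while it runs. Growth of all units at a common rate appears in [7, 11, 12] for special models. We prove a version for discrete Adam on general data.

**Existing analyses of (S)GD on neural networks.** Our attention model is that of Zhang et al. [26], who describe its head-by-head dynamics through an ansatz. That one unit outgrows the others was shown in [25] for a truncated gradient flow with quadratic units; see also [17]. Our lower bound uses this known mechanism, extended to momentum and gradient errors. Fukumizu and Amari [10] distinguished critical points with duplicated units from those with vanishing units, which is the picture behind our separation. The conservation law we use is standard [8], and conserved imbalance is known to give convergence rates in two-layer linear networks [21, 23]. Those rates need an imbalance of large rank, whereas Adam's checkpoint can be nearly of rank one.

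**Influence of algorithms on the loss geometry.** Ahn et al. [2] reproduced the $R_{\rm med}$ gap experimentally in linear attention. Switching from Adam to SGD was studied empirically in [15]. Kumar et al. [18] found that AdamW pretraining leaves a disparity between layers which matters for SGD fine-tuning. We know of no earlier proof that an Adam checkpoint accelerates gradient descent relative to an SGD checkpoint with equal loss.

## 3 Overview of results and setup

### 3.1 Issues with the existing evidence

First, in a two-layer linear network $R_{\rm med}$ cannot govern the speed of SGD+M. For orthogonal $O$, the map $(W_2,W_1)\mapsto(W_2O^\top,OW_1)$ preserves the loss and commutes with SGD+M (see, e.g., [22]). In the model of [12], the first-layer Hessian diagonal consists of the squared entries of the row vector $W_2$. The choice of $O$ can therefore make $R_{\rm med}$ equal to $1$ or $\infty$ without changing the loss curve. A causal statement needs another model.

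Second, a faster restart need not reflect a change of geometry. Even on a fixed quadratic, of two points with equal loss, the one whose error lies in a steep direction converges faster. We exclude this explanation by allowing the task to be replaced at the restart.

### 3.2 Overview of the results

For linear attention, the two checkpoints compare as follows.

| | SGD+M | Adam |
|---|---|---|
| Training loss | $\ell(0)-\Delta$ | $\ell(0)-\Delta$ |
| Heads much larger than $\alpha$ | one | more than half |
| $R_{\rm med}$ | $\Omega(\alpha^{-4})$ | $O(1)$ |
| Further gradient descent steps | $\Omega(1/\alpha)$ | $O(\log(1/\alpha))$ |

### 3.3 Setup of the theoretical analysis

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and use a superscript $(t)$ for time. The network has $m$ units $\theta_h=(a_h,w_h)\in\mathbb R\times\mathbb R^n$. We call $a_h$ the *gain* of unit $h$. The output and the loss are

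$$f(\theta)=\sum_{h=1}^m a_h\psi(w_h),\qquad L(\theta)=\ell(f(\theta)).$$

Here $\psi$ takes values in a Euclidean space, for example the space of predictions on the training set.

**Assumption 1 (Units).** The map $\psi$ is $C^1$ and $\psi(0)=0$. There is a semialgebraic map $\psi_0$, positively homogeneous of integer degree $p\ge2$ and with locally Lipschitz derivative, such that $D\psi(w)-D\psi_0(w)=O(\|w\|^p)$ as $w\to0$.

With $p=2$, this covers squared-ReLU neurons, SwiGLU units, and softmax heads whose scalar values are centered over the context. It also covers *linear attention* [26]:

$$f(\theta)=M=\sum_{h=1}^m a_hK_hQ_h^\top,\qquad K_h,Q_h\in\mathbb R^{d\times r},\quad 1\le r<d.\tag{2}$$

In (2), $a_h$, $K_h$ and $Q_h$ are the value, key and query weights of head $h$.

**Assumption 2 (Loss).** The function $\ell$ is $C^2$ with $\nabla^2\ell(0)\succ0$, and $P(w):=-\langle\nabla\ell(0),\psi_0(w)\rangle$ is nonzero for almost every $w$.

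For (2), the last condition just says $\nabla\ell(0)\ne0$.

**Assumption 3 (Gaussian initialization).** $\theta^{(0)}=\alpha z$ with $z\sim\mathcal N(0,I)$.

**Assumption 4 (Large batch).** The negative batch gradient is $g^{(t)}=-Df(\theta^{(t)})^\top\big(\nabla\ell(f(\theta^{(t)}))+E^{(t)}\big)$, with arbitrary errors satisfying $\|E^{(t)}\|\le\sigma$.

The two algorithms are

$$\begin{aligned}
\text{SGD+M:}\quad&\theta_i^{(t+1)}=\theta_i^{(t)}+\eta\lambda_i\sum_{\tau\le t}\beta^{t-\tau}g_i^{(\tau)},\\
\text{Adam:}\quad&\theta_i^{(t+1)}=\theta_i^{(t)}+\eta_t\rho_iu_i^{(t)},\qquad
u_i^{(t)}=\frac{\sum_{\tau\le t}\pi_{1,t,\tau}\,g_i^{(\tau)}}{\big(\sum_{\tau\le t}\pi_{2,t,\tau}\,(g_i^{(\tau)})^2\big)^{1/2}+\xi_i}.
\end{aligned}$$

Here $\pi_{j,t,\tau}=(1-\beta_j)\beta_j^{t-\tau}/(1-\beta_j^{t+1})$ and $0/0=0$. The layerwise multipliers are $(\lambda_i,\rho_i)=(\lambda,1)$ on the gains and $(1,\rho)$ elsewhere, with $\lambda,\rho>0$. The plain algorithms have $\lambda=\rho=1$.

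For SGD+M we allow any $\beta\in[0,1)$ and any $0<\eta\le\bar\eta$, where $\bar\eta$ is an arbitrary constant. For Adam we allow $\beta_1^2<\beta_2<1$ or $\beta_1=\beta_2=0$. Cauchy–Schwarz gives $|u_i^{(t)}|\le B$, where $B^2=\sup_t\sum_\tau\pi_{1,t,\tau}^2/\pi_{2,t,\tau}<\infty$. If $\beta_1=\beta_2$, then $B=1$.

Adam's *clock* is $s_t=\alpha+\sum_{\tau<t}\eta_\tau$. We require $s_t\to\infty$, $0<\eta_t\le\gamma s_t$ and $0\le\xi_i\le\gamma\alpha^p$. This includes small constant learning rates, as in [12], and the exponential warm-up $\eta_t=\gamma s_t$.

**Definition 1 (Checkpoints).** Join the iterates of each method by line segments. Given $\Delta>0$, let $\theta_{\rm SGD}$ and $\theta_{\rm Adam}$ be the first points on these paths with $L=\ell(0)-\Delta$. This amounts to shortening the last step.

Parameters are always fixed in the following order:

1. the units, the loss, and $\bar\eta,\beta,\beta_1,\beta_2,\lambda,\rho$;
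2. any $\delta\in(0,\frac12)$ and any $m\ge C_0\log(1/\delta)$;
3. any sufficiently small $\Delta,\gamma,\sigma$;
4. any sufficiently small $\alpha$.

The constants $c_0,C_0$ depend only on the first group. Other constants $c,C$ never depend on $\alpha$, on $z$, on Adam's schedule or on the errors $E^{(t)}$. Probabilities refer to $z$.

## 4 The uniformity of diagonal geometry in nonlinear networks

As in [12], we compute (1) layer by layer. Unless stated otherwise we use the layer of gains, where

$$H_{a_ha_h}=\langle\psi(w_h),\nabla^2\ell(f)\,\psi(w_h)\rangle.\tag{3}$$

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-\delta$, both checkpoints exist and*

$$R_{\rm med}(\theta_{\rm SGD})\ge c\,\alpha^{-2p},\qquad R_{\rm med}(\theta_{\rm Adam})\le C_0.$$

*For linear attention with $r=1$, the same bounds hold in the key and query layers.*

The bound for Adam does not depend on the width or on the initialization scale. The proof is in Appendices B and C, with the last sentence in Appendix F.

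## 5 Theoretical analysis of the restart

From now on the model is (2). A *task* is a real-analytic, strongly convex function $\ell'$ on $\mathbb R^{d\times d}$. Let $M^*$ be its minimizer, and let $\operatorname{dist}_r(M^*)$ be the distance from $M^*$ to the matrices of rank at most $r$. In-context linear regression with any positive definite Gaussian input covariance is a task with invertible $M^*$ [26].

By *GD* we mean SGD+M with $\beta=\sigma=0$, applied to $\ell'\circ f$. The lower bound covers more. Call a method *$\Gamma$-bounded* if

$$\theta^{(t+1)}=\theta^{(t)}-\sum_{\tau\le t}D_{t,\tau}\,Df(\theta^{(\tau)})^\top S_\tau,\qquad\sum_{\tau\le t}\|D_{t,\tau}\|_{\rm op}\|S_\tau\|\le\Gamma,$$

where the $D_{t,\tau}$ are diagonal and the $S_\tau$ are arbitrary estimates of $\nabla\ell'$. This allows momentum, schedules, per-coordinate rates and mini-batches.

**Theorem 2.** *Consider linear attention under Assumptions 2–4, with $m\ge2d/r$ and*

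$$\lambda\rho^2B^2\,dr<1.\tag{4}$$

*With probability at least $1-\delta$, the following holds simultaneously for every task, every sufficiently small GD step size $\eta$, and every $\varepsilon\in(0,1)$. The step-size threshold may depend on the task, and $C$ on the task, $\eta$ and $\varepsilon$. Neither depends on $\alpha$.*

1. *Let $0<\nu\le\alpha$. From all but a fraction $\nu$ of the ball of radius $\nu$ around $\theta_{\rm Adam}$, GD satisfies*
$$\|M^{(t)}-M^*\|\le\varepsilon\quad\text{for all }t\ge C\log(1/\nu).$$
*If $M^*$ is invertible, this holds for $t\ge C\log\frac1{\nu\varepsilon}$, with $C$ independent of $\varepsilon$.*

2. *From every point within distance $\alpha$ of $\theta_{\rm SGD}$, the same GD satisfies*
$$\|M^{(t)}-M^*\|\ge\operatorname{dist}_r(M^*)-C\alpha^3\quad\text{for all }t\le1/(C\alpha).$$
*Every $\Gamma$-bounded method satisfies this for $t\le1/(C\Gamma\alpha)$.*

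Thus, after one random perturbation of size $\nu=\alpha^k$, for any fixed $k\ge1$, the two runs take $O(\log(1/\alpha))$ and $\Omega(1/\alpha)$ steps whenever $\operatorname{rank}M^*>r$. No optimizer state is transferred. With exponential warm-up, Adam itself reaches its checkpoint in $O(\log(1/\alpha))$ steps.

Condition (4) can be met in three ways.

- Use plain Adam, and give the gains a GD rate multiplier $\lambda<1/(B^2dr)$.
- Use plain GD, and give keys and queries an Adam rate multiplier $\rho<1/(B\sqrt{dr})$.
- Use **plain Adam and plain GD**, with $a_h=\langle o,v_h\rangle$ for a trained value vector $v_h\in\mathbb R^{d_v}$ and a fixed readout $o\in\{\pm d_v^{-1/2}\}^{d_v}$. The induced dynamics of $(a_h,K_h,Q_h)$ has $\lambda=1$ and, after rescaling $\eta_t$, $\rho=d_v^{-1/2}$. So (4) reads $d_v>B^2dr$. For $r=1$ and $\beta_1=\beta_2$, the usual token dimension $d_v=d+1$ suffices.

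The constant in (4) cannot be increased.

**Proposition 1.** *Let $r=1$ and $\beta_1=\beta_2=\xi_i=\sigma=0$, so that $B=1$, and suppose $\lambda\rho^2d>1$. Put $\mathbf e=\mathbf 1/\sqrt d$, $\ell(M)=\frac12\|M-\mathbf{ee}^\top\|^2$ and $\ell'(M)=\frac12\|M-M^*\|^2$, where $M^*=I-\mathbf{ee}^\top$. With probability at least $1-\delta$, every layer has $R_{\rm med}(\theta_{\rm Adam})=1+O(\alpha)$. Yet for every sufficiently small $\eta$, GD from any point within $\alpha$ of $\theta_{\rm Adam}$ has $\|M^{(t)}-M^*\|\ge\|M^*\|-C\alpha$ for all $t\le c/\alpha$.*

When (4) holds, the same example shows that $\Omega(\log(1/\alpha))$ steps can be necessary. Appendix A sketches the proof of Theorem 2. Appendices D and E give the full proofs.

## 6 The imbalance of the heads and its relation to uniformity

Adam's effect lasts because it is stored in quantities that GD nearly conserves, the *imbalances* $a_h^2-\lambda\|K_h\|^2$. Let $\Theta(b,\kappa)$ be the set of $\theta$ with $\|\theta\|\le b$ in which at least $d/r$ heads have imbalance at least $\kappa>0$.

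**Theorem 3.** *Let $\ell'$ be real-analytic with compact sublevel sets, not necessarily convex. Fix $b,\kappa,\lambda,\varepsilon>0$ and a sufficiently small $\eta$, with a threshold independent of $\varepsilon$. The set of points of $\Theta(b,\kappa)$ from which GD has $\|\nabla\ell'(M^{(t)})\|\ge\varepsilon$ for all $t\le T$ has volume at most $Ce^{-T/C}$.*

*If $\ell'$ is a task, then part 1 of Theorem 2 holds around every point of $\Theta(b,\kappa)$, for all $\nu\le\nu_0(b,\kappa,\lambda)$.*

The first corollary is the link between uniformity and speed suggested in [12].

**Corollary 1.** *Let $\ell$ be a task and $m\ge2d/r$. For all $b,R>0$ there are $\kappa,\lambda_0>0$ with the following property. If $\|\theta\|\le b$, $\|f(\theta)\|\ge1/b$, and the key layer has $R_{\rm med}(\theta)\le R$, then $\theta\in\Theta(b,\kappa)$ for all $\lambda\le\lambda_0$.*

The second shows that the fast region is not confined to early checkpoints or large batches.

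**Corollary 2.** *For every $\mu>0$ there is $\bar s>0$, independent of $m$, and there are $b,\kappa,\lambda_0>0$ with the following property. Run Adam from $\|\theta^{(0)}\|_\infty\le\bar s$, with any batch size, schedule and $\xi_i\ge0$. Every iterate with $s_t\le\bar s$ and $\|M^{(t)}\|\ge\mu$ lies in $\Theta(b,\kappa)$ for all $\lambda\le\lambda_0$.*

**Remarks.**

1. By Proposition 1, the restriction on $\lambda$ in Corollary 1 is necessary. Uniformity within layers certifies speed only when the rates between layers are suitable.
2. The perturbation in Theorem 2 is unnecessary for a fixed task if $\eta_t=\gamma s_t$ and each $u_i^{(t)}$ is rounded toward zero to a multiple of $\gamma$. Restart from the last iterate before the checkpoint. Appendix C still applies, since rounding preserves $|u_i|\le B$ and (9). This iterate differs from $\alpha z$ by one of $\alpha^{-C}$ fixed vectors, so its density is at most $\alpha^{-C}$. Theorem 3 then gives $O(\log(1/\alpha))$ steps with probability at least $1-\delta-\alpha$.

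## 7 Conclusion and future work

In multi-head linear attention, a brief run of Adam changes what gradient descent can do afterwards, and the statistic of [12] detects the change.

Several limitations remain. The results are asymptotic in $\alpha$, with constants that are not explicit and may grow very quickly with dimension. The equal-loss comparison is made during the first drop of the loss. The fast restart is proved for exact gradients without momentum, and only for linear attention. Extending it to the other units in Theorem 1, and to standard initialization scales, is open.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[2] K. Ahn, X. Cheng, M. Song, C. Yun, A. Jadbabaie, S. Sra. Linear attention is (maybe) all you need (to understand transformer optimization). arXiv:2310.01082.

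[3] Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu, Y. Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581.

[4] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 2007.

[5] S. Burer, R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 2005.

[6] R. Dixit, M. Gürbüzbalaban, W. Bajwa. Boundary conditions for linear exit time gradient trajectories around saddle points. arXiv:2101.02625.

[7] S. Dragutinović, Y. Zhang, R. Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742.

[8] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.

[9] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.

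[10] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

[11] T. Jacobs, C. Zhou, R. Burkholz. Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064.

[12] K. Jiang, D. Malik, Y. Li. How does adaptive optimization impact local neural network geometry? arXiv:2211.02254.

[13] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. arXiv:1703.00887.

[14] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 2023.

[15] N. Keskar, R. Socher. Improving generalization performance by switching from Adam to SGD. arXiv:1712.07628.

[16] D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[17] A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121.

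[18] A. Kumar, R. Shen, S. Bubeck, S. Gunasekar. How to fine-tune vision models with SGD. arXiv:2211.09359.

[19] F. Kunstner et al. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. *NeurIPS*, 2024.

[20] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

[21] H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

[22] D. Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136.

[23] S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

[24] Y. Zhang, C. Chen, T. Ding, Z. Li, R. Sun, Z.-Q. Luo. Why transformers need Adam: A Hessian perspective. *NeurIPS*, 2024.

[25] Y. Zhang, A. Saxe, P. Latham. Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607.

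[26] Y. Zhang, A. Singh, P. Latham, A. Saxe. Training dynamics of in-context learning in linear attention. arXiv:2501.16265.

## Appendix A. Proof sketch of Theorem 2

Under SGD+M, a head moves at a speed proportional to its squared norm. One head becomes large while the others stay at scale $\alpha$, and those need $\Omega(1/\alpha)$ further steps to grow.

Under Adam, most gains grow like the clock $s$, while every key matrix has norm at most about $\rho B\sqrt{dr}\,s$. Condition (4) makes the imbalance of these heads positive, so GD can never bring their gains to zero. Every suboptimal critical point it can approach is then a strict saddle. We show that its trajectories have uniformly bounded length, and deduce that the starting points delayed by such saddles for $T$ steps have volume $e^{-\Omega(T)}$.

## Appendix B. Analysis of SGD+M

In this appendix and the next, let $q=p+1$ and $G(a,w)=aP(w)$. The constants $C$ in the estimates do not depend on $\Delta,\gamma,\sigma$ or on the small radii $b_*,s_*$ chosen below.

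The function $G$ is positively homogeneous of degree $q$. Hence $\langle y,\nabla G(y)\rangle=qG(y)$, and $\nabla G$ is $Cb^{p-1}$-Lipschitz on the ball of radius $b$. If all units have norm at most $b\le1$, then $\|f\|\le Cb^q$, and Assumptions 1, 2 and 4 give

$$\|g_h-\nabla G(\theta_h)\|\le C(\sigma+b)\|\theta_h\|^p,\qquad\Big|L(\theta)-\ell(0)+\sum_hG(\theta_h)\Big|\le Cb^{q+1}.\tag{5}$$

Since $\nabla G\ne0$ wherever $G\ne0$, Lemma 7 and compactness give $\|\nabla G\|\ge c|G|^\vartheta$ on each ball, with $\vartheta<1$. Therefore

$$\|\nabla G(y)\|/G(y)\to\infty\quad\text{as }G(y)\downarrow0,\text{ uniformly on bounded sets.}\tag{6}$$

**Lemma 1.** *Fix $\varepsilon>0$ before $\Delta$ and $\sigma$. With probability at least $1-\delta/2$, $\theta_{\rm SGD}$ exists. Along the path up to it, one unit has norm at most $\varepsilon$ and all others have norm at most $C\alpha$.*

### B.1 Proof of the SGD+M part of Theorem 1

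Take $\varepsilon$ so small that $\frac12\nabla^2\ell(0)\preceq\nabla^2\ell(f)\preceq2\nabla^2\ell(0)$. Since $L=\ell(0)-\Delta$, we have $\|f\|\ge c$. The large unit therefore has $\|a_h\psi(w_h)\|\ge c$, so its entry (3) is at least $c$. The other $m-1$ entries are at most $C\alpha^{2p}$, and we may assume $m\ge3$. ∎

### B.2 Proof of Lemma 1

Replacing $a_h$ by $a_h/\sqrt\lambda$ and $\psi$ by $\sqrt\lambda\psi$ reduces to $\lambda=1$. The $z_h$ remain independent, with a density that is even in the gain.

**The limiting flow.** Let $\dot y_h=\nabla G(y_h)$ with $y_h(0)=z_h$, and let $T(z_h)\in(0,\infty]$ be its blow-up time. Write $\hat G(y)=G(y/\|y\|)$. By Euler's identity and Cauchy–Schwarz,

$$\tfrac d{dt}\|y\|=q\hat G(y)\|y\|^p,\qquad\tfrac d{dt}\hat G(y)=\|y\|^{-q}\big(\|\nabla G\|^2-q^2G^2/\|y\|^2\big)\ge0.$$

So $T(z_h)<\infty$ exactly when $\hat G(y_h)$ is eventually positive. This is the case if $G(z_h)>0$, which has probability $\frac12$.

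Since $T(kz)=k^{1-p}T(z)$ for $k>0$, each finite level set of $T$ meets every ray at most once and is therefore null. With probability at least $1-2^{-m}$, a unique unit, say unit 1, has the smallest blow-up time $T_*<\infty$. We can thus fix $A\ge1$ such that, with probability at least $1-\delta/2$:

- $T_*\le A$ and $\|z_1\|\le A$;
- $\|y_h\|\le A$ on $[0,T_*]$ for $h\ne1$;
- $\hat G(y_1)\ge1/A$ whenever $\|y_1\|\ge A$.

By (6), choose $0<x_*\le1/(4A)$ such that $\|\nabla G\|\ge(q+1)G$ at all unit vectors with $0<G\le2x_*$. Next choose a large $J\ge4A$, and then a small $b_*>0$.

**One step.** Put $\eta'=\eta/(1-\beta)$ and $N_h^{(t)}=\max_{\tau\le t}\|\theta_h^{(\tau)}\|$. Suppose all $N_h^{(t)}\le b\le1$. By (5), each step of unit $h$ up to and including step $t$ has length at most $C\eta'(N_h^{(t)})^p$. Hence $\|\nabla G(\theta_h^{(\tau)})-\nabla G(\theta_h^{(t)})\|\le Cb(t-\tau)(N_h^{(t)})^p$. Summing against $\beta^{t-\tau}$ gives

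$$\big\|\theta_h^{(t+1)}-\theta_h^{(t)}-\eta'\nabla G(\theta_h^{(t)})\big\|\le C\eta'(\sigma+b+\beta^{t+1})(N_h^{(t)})^p.\tag{7}$$

**First phase.** Let $T_J<T_*$ be the first time with $\|y_1\|=J$, and let $t_1=\lfloor T_J/(\eta'\alpha^{p-1})\rfloor$. By (7) with $b=2J\alpha$, the sequence $\theta^{(t)}/\alpha$ is a perturbed Euler scheme for the flow, with step $\eta'\alpha^{p-1}$. The discrete Grönwall inequality bounds its error up to $t_1$ by $C_J(\sigma+\alpha)$. For small $\sigma$ and $\alpha$, at time $t_1$ we therefore have

$$\|\theta_1\|\ge J\alpha/2,\qquad N_1\le2\|\theta_1\|,\qquad\hat G(\theta_1)\ge2x_*,\qquad N_h\le2A\alpha\quad(h\ne1).$$

Also $t_1\ge c/\alpha$, because the flow needs time at least $c$ to grow from norm $A$ to norm $2A$.

**Second phase.** Let $t_2$ be the first time with $\|\theta_1\|\ge b_*$. We show by induction on $t\in[t_1,t_2]$ that $\hat G(\theta_1)\ge x_*$, that $\|\theta_1\|$ increases, and that $N_h\le3A\alpha$ for $h\ne1$.

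For $t<t_2$, put $y=\theta_1^{(t)}/\|\theta_1^{(t)}\|$, $\gamma_t=\eta'\|\theta_1^{(t)}\|^{p-1}\le Cb_*$ and $\chi=\sigma+b_*+\beta^{t_1}$. By (7),

$$\theta_1^{(t+1)}/\|\theta_1^{(t)}\|=y+\gamma_t\big(\nabla G(y)+O(\chi)\big).$$

So $\hat G(\theta_1)$ changes by $\gamma_t\big(\|\nabla G(y)\|^2-q^2G(y)^2+O(\chi)\big)$. For small $\chi$, this is positive if $G(y)\in[x_*,2x_*]$, and it is always at least $-x_*$. Thus $\hat G\ge x_*$ persists.

Taking the inner product with $y$ gives $\|\theta_1^{(t+1)}\|\ge(1+x_*\gamma_t)\|\theta_1^{(t)}\|$. Hence $\|\theta_1\|^{1-p}$ falls by at least $x_*\eta'/2$ per step, and

$$\eta'(t+1-t_1)\le2x_*^{-1}(J\alpha/2)^{1-p}.$$

Since time $t_1$, each other unit has therefore moved at most $C(3A\alpha)^px_*^{-1}(J\alpha/2)^{1-p}$. This is at most $A\alpha$ for large $J$. The induction closes, and $t_2<\infty$.

At time $t_2$ we have $b_*\le\|\theta_1\|\le2b_*$, and (5) gives $L\le\ell(0)-x_*b_*^q/2$. For $\Delta\le x_*b_*^q/2$ and small $\alpha$, the checkpoint occurs by then. The norm bounds extend to the segments by convexity. ∎

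## Appendix C. Analysis of Adam

**Lemma 2.** *Fix $\varepsilon\in(0,\frac12)$ before $\Delta,\gamma,\sigma$. With probability at least $1-\delta/2$, $\theta_{\rm Adam}$ exists, and both it and the preceding iterate have the following properties.*

1. *The clock $s$ lies in $[c,\varepsilon]$.*
2. *Every unit has $|a_h|\le(1+\varepsilon)Bs$ and $\|w_h\|_\infty\le(1+\varepsilon)\rho Bs$.*
3. *More than half of the units have $|a_h|\ge(1-\varepsilon)s$ and $\|\psi(w_h)\|\ge c_0s^p$.*

### C.1 Proof of the Adam part of Theorem 1

Take $\varepsilon$ small, as in B.1. By property 2, every entry (3) is $O(s^{2p})$. By property 3, the median is $\Omega(s^{2p})$. Both implied constants depend only on the first group of parameters. ∎

### C.2 Proof of Lemma 2

**Good initial points.** Pick $\bar w$ with $P(\bar w)\ne0$. Pick $\zeta>0$ such that $P/P(\bar w)\ge\frac12$ on the sup-norm ball of radius $(1+4\rho B)\zeta$ around $\bar w$. Define

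$$\mathcal G_-=\{|a|\le\zeta,\ \|w-\bar w\|_\infty\le\zeta,\ G<0\},\qquad\mathcal G_+=\{\|(a,w)\|\le A,\ G\ge1/A\}.$$

The first set has positive Gaussian measure, and the measure of the second tends to $\frac12$ as $A\to\infty$. Fix $A$ so that their union has measure above $\frac12$. Call a unit *good* if $z_h$ lies in this union.

By Hoeffding's inequality and $m\ge C_0\log(1/\delta)$, with probability at least $1-\delta/2$ more than half of the units are good and all $\|z_h\|\le C$. We work on this event.

**One step.** The bound $|u_i|\le B$ gives

$$|a_h^{(t)}-a_h^{(0)}|\le B(s_t-\alpha),\qquad\|w_h^{(t)}-w_h^{(0)}\|_\infty\le\rho B(s_t-\alpha).\tag{8}$$

So all units have norm at most $Cs_t$. Good units have norm at most $C_1s_t$, where $C_1$ depends only on the first group of parameters.

Consider times with $s_t\le2s_*$, where $s_*\le\varepsilon/2$ is small, and put $\chi=\gamma+\sigma+s_*$. Since $s_t-s_\tau\le\gamma(t-\tau)s_t$, (5) yields

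$$\|g_h^{(\tau)}-\nabla G(\theta_h^{(t)})\|\le C\chi(1+t-\tau)s_t^p\qquad(\tau\le t).$$

Write $G_i=\partial_iG(\theta_h^{(t)})$. The weights $\pi_{j,t,\tau}$ sum to one and are at most $\beta_j^{t-\tau}$. So the numerator of $u_i^{(t)}$ is within $C\chi s_t^p$ of $G_i$. By Minkowski's inequality and $\xi_i\le\gamma s_t^p$, its denominator is within $C\chi s_t^p$ of $|G_i|$. Using $|u_i|\le B$, we get

$$\big||G_i|u_i^{(t)}-G_i\big|\le C\chi s_t^p.\tag{9}$$

This holds even for coordinates whose gradient is changing sign. It implies $G_iu_i^{(t)}\ge|G_i|-C\chi s_t^p$, so Taylor's formula gives

$$G(\theta_h^{(t+1)})\ge G(\theta_h^{(t)})+\eta_t\big(\min(1,\rho)\|\nabla G(\theta_h^{(t)})\|-C\chi s_t^p\big).\tag{10}$$

**First phase.** Suppose $z_h\in\mathcal G_-$. While $s_t-\alpha\le4\zeta\alpha$, (8) gives $P(w_h)/P(\bar w)\ge\alpha^p/2$. For small $\chi$, (9) then moves the gain by at least $\frac23\eta_t$ per step in the direction $\operatorname{sign}P(\bar w)$. At the first time with $s_t-\alpha\ge3\zeta\alpha$, we have $a_h\operatorname{sign}P(\bar w)\ge\zeta\alpha$. For small $\gamma$, we also still have $s_t-\alpha\le4\zeta\alpha$.

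Put $x_t=G(\theta_h^{(t)})/s_t^q$. We conclude that every good unit has a time $t_1$ with $s_{t_1}\le(1+4\zeta)\alpha$ and $x_{t_1}\ge2x_*$, taking $t_1=0$ on $\mathcal G_+$. Here $x_*>0$ depends only on the first group of parameters. By (6), we may decrease $x_*$ so that $\min(1,\rho)\|\nabla G(y)\|\ge(q+2)G(y)$ whenever $\|y\|\le C_1$ and $0<G(y)\le2x_*$.

**Second phase.** Let $\gamma_t=\eta_t/s_t\le\gamma$ and take $\chi$ small. If $x_t\in[x_*,2x_*]$, then (10) gives

$$x_{t+1}\ge x_t\,\frac{1+(q+1)\gamma_t}{(1+\gamma_t)^q}\ge x_t.$$

If $x_t>2x_*$, it gives $x_{t+1}\ge x_*$. So $x_t\ge x_*$ from time $t_1$ on.

It follows that $a_hP(w_h)>0$ and $|P(w_h)|\ge x_*s_t^p/C_1$. By Assumption 1, $\|\psi(w_h)\|\ge c_0s_t^p$ for small $s_*$. By (9), $|a_h|$ grows by at least $(1-\varepsilon/2)\eta_t$ per step, so

$$|a_h^{(t)}|\ge(1-\varepsilon/2)(s_t-s_{t_1}).\tag{11}$$

**The checkpoint.** For every unit, good or not, (10) gives $G(\theta_h^{(t)})\ge-C\alpha^q-C\chi s_t^q$. At the first time with $s_t\ge s_*$, (5) therefore gives $L\le\ell(0)-x_*s_*^q/2$. So the checkpoint exists for $\Delta\le x_*s_*^q/2$ and small $\alpha$.

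A shortened last step is still an admissible step, so all the estimates apply to the checkpoint. By (5), $\Delta\le Cs^q$, so its clock is at least $c$. The preceding clock is smaller by a factor of at most $1+\gamma$. For small $\alpha$, (8) and (11) give the remaining claims. ∎

## Appendix D. Analysis of the restart

In Lemmas 4–6 and in D.1, we write $L=\ell'\circ f$ and $S=\nabla\ell'(M)$, with $\ell'$ as in Theorem 3. There we take $\lambda=1$, by rescaling the gains and absorbing $\sqrt\lambda$ into $\ell'$. The gradients are

$$\partial_{a_h}L=\langle S,K_hQ_h^\top\rangle,\qquad\nabla_{K_h}L=a_hSQ_h,\qquad\nabla_{Q_h}L=a_hS^\top K_h.\tag{12}$$

**Lemma 3.** *Under a $\Gamma$-bounded method, a head of initial norm at most $b$ has norm at most $2b$ for all $t\le1/(4\Gamma b)$.*

**Lemma 4.** *At a critical point of $L$ with $S\ne0$ and at least $d/r$ nonzero gains, the Hessian has a negative eigenvalue.*

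Heads can cancel one another, so bounds on the loss and the imbalances do not bound the weights. The next two lemmas overcome this.

**Lemma 5.** *Fix $L_+$ and $k>0$. Let $\Omega$ be the set where $L\le L_+$ and $\|K_h\|^2,\|Q_h\|^2\le a_h^2+k$ for all $h$. There is a function $\omega\ge0$, with $1/\omega$ locally integrable, such that*

$$(1+\|\theta\|)\,\|\nabla L(\theta)\|\ge\omega(L(\theta))\quad\text{on }\Omega.$$

**Lemma 6.** *For every $b$ there are $b',\eta_0,C$ such that $\eta_0\|\nabla^2L\|_{\rm op}\le\frac12$ on the ball of radius $b'$, and GD with $\eta\le\eta_0$ and $\|\theta^{(0)}\|\le b$ has the following properties.*

1. *It stays in the ball of radius $b'-1$, and its total length is at most $C$.*
2. *Each step lowers $L$ by at least $\frac\eta2\|\nabla L\|^2$.*
3. *Each of $a_h^2-\|K_h\|^2$ and $a_h^2-\|Q_h\|^2$ stays within $C\eta$ of its initial value.*

### D.1 Proof of Theorem 3

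Take $\eta\le\eta_0$ with $C\eta\le\kappa/2$ in Lemma 6. Every trajectory from $\Theta(b,\kappa)$ then always has at least $d/r$ heads with $a_h^2\ge\kappa/2$. Let $\mathcal K$ be the compact set of points with this property, $\|\theta\|\le b'-1$ and $\|S\|\ge\varepsilon$. By Lemma 4, the Hessian has a negative eigenvalue at every critical point in $\mathcal K$. Lemma 8 gives the volume bound.

For $\nu\le\nu_0\le\frac12$, the ball of radius $\nu$ around a point of $\Theta(b,\kappa)$ lies in $\Theta(b+1,\kappa/2)$, to which we apply that bound. The volume of the ball is a constant times a fixed power of $\nu$. So from all but a fraction $\nu$ of it, GD reaches $\|S\|<\varepsilon'$ within $C\log(1/\nu)$ steps, for any fixed $\varepsilon'$.

If $\ell'$ is $\mu$-strongly convex, then at that time $L-\min\ell'\le\varepsilon'^2/(2\mu)$. The loss is nonincreasing, so $\|M-M^*\|\le\varepsilon'/\mu$ from then on.

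If $M^*$ is invertible, choose $\varepsilon'/\mu$ to be half of its least singular value. From then on, (12) gives

$$c\|S\|\le\|SM^\top\|=\Big\|\sum_h(\nabla_{K_h}L)K_h^\top\Big\|\le b'\|\nabla L\|.$$

Hence $\|\nabla L\|^2\ge c(L-\min\ell')$, and property 2 of Lemma 6 gives geometric convergence. ∎

### D.2 Proof of Theorem 2

By (4), we can choose the tolerance $\varepsilon_1$ in Lemma 2 so that $(1-\varepsilon_1)^2>(1+\varepsilon_1)^2\lambda\rho^2B^2dr$. At $\theta_{\rm Adam}$, more than $m/2\ge d/r$ heads then satisfy

$$a_h^2-\lambda\|K_h\|^2\ge\big((1-\varepsilon_1)^2-(1+\varepsilon_1)^2\lambda\rho^2B^2dr\big)s^2\ge c.$$

So $\theta_{\rm Adam}\in\Theta(b,\kappa)$, with $b,\kappa$ independent of $\alpha$ and of the task. Theorem 3 gives part 1.

By Lemma 1, any point within $\alpha$ of $\theta_{\rm SGD}$ has $m-1$ heads of norm at most $C\alpha$. By Lemma 3, these contribute at most $C\alpha^3$ to $M^{(t)}$ for $t\le1/(C\Gamma\alpha)$. The remaining head has rank at most $r$, which gives the bound in part 2. By Lemma 6, GD has bounded iterates, so it is $\Gamma$-bounded with $\Gamma$ independent of $\alpha$. ∎

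### D.3 Proof of Lemma 3

By (12), the block of $Df(\theta)^\top S_\tau$ belonging to head $h$ has norm at most $\|\theta_h\|^2\|S_\tau\|$. As long as the head has had norm at most $2b$, it moves at most $4\Gamma b^2$ per step. ∎

### D.4 Proof of Lemma 4

This is the usual rank-deficiency argument for factorized problems (cf. [5]). Concatenate the heads with nonzero gain into $X=[a_hK_h]$ and $Y=[Q_h]$, each with at least $d$ columns. With all other parameters fixed, $X$ and $Y$ are free variables and $M=M_0+XY^\top$.

Criticality gives $SY=0$. Since $S\ne0$, the rank of $Y$ is less than $d$, so $Yv=0$ for some unit vector $v$. Choose $x,y$ with $x^\top Sy<0$. In the direction $(xv^\top,\epsilon yv^\top)$, the output is $M+t\epsilon Xvy^\top+t^2\epsilon xy^\top$. The second derivative of $L$ is therefore $2\epsilon x^\top Sy+O(\epsilon^2)$, which is negative for small $\epsilon>0$. ∎

### D.5 Proof of Lemma 5

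We replace the large heads by bounded factors, without increasing the gradient much.

Let $\mathcal H=\{h:|a_h|\ge1\}$, and let $\theta'$ be $\theta$ with the heads in $\mathcal H$ set to zero. On $\Omega$, both $\theta'$ and $M$ are bounded. Hence so is $W=\sum_{h\in\mathcal H}a_hK_hQ_h^\top$. Write $W=XY^\top$, where

$$X=\big[|a_h|^{1/2}K_h\big]_{h\in\mathcal H},\qquad Y=\big[\operatorname{sign}(a_h)|a_h|^{1/2}Q_h\big]_{h\in\mathcal H},$$

both padded with zeros to $mr$ columns. By (12),

$$\|SY\|,\ \|S^\top X\|\le\|\nabla L\|,\qquad\|SW^\top\|,\ \|S^\top W\|\le\|\theta\|\|\nabla L\|.\tag{13}$$

Let $\Pi$ project onto the left singular vectors of $X$ with singular value above $1$. Define $\Pi'$ in the same way from $Y$. Set

$$X'=[\,\Pi,\ (I-\Pi)W,\ (I-\Pi)X\,],\qquad Y'=[\,W^\top,\ \Pi',\ (I-\Pi')Y\,].$$

These matrices are bounded uniformly on $\Omega$, and

$$X'Y'^\top=\Pi W+(I-\Pi)W\Pi'+(I-\Pi)W(I-\Pi')=W.$$

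Both $\Pi$ and $(I-\Pi)XX^\top(I-\Pi)$ are $\preceq XX^\top$. So $\|S^\top\Pi\|$ and $\|S^\top(I-\Pi)X\|$ are at most $\|S^\top X\|$. Likewise $\|S\Pi'\|$ and $\|S(I-\Pi')Y\|$ are at most $\|SY\|$. Also $\|S^\top(I-\Pi)W\|\le\|S^\top W\|+\|S^\top\Pi\|\|W\|$. With (13), this gives

$$\|SY'\|+\|S^\top X'\|\le C(1+\|\theta\|)\|\nabla L\|.$$

Consider the analytic function $F(\theta',X',Y')=\ell'(f(\theta')+X'Y'^\top)$. At the point just constructed, $F=L(\theta)$. Its gradient in $\theta'$ vanishes on $\mathcal H$ and agrees with that of $L$ elsewhere. Its gradients in $X'$ and $Y'$ are $SY'$ and $S^\top X'$. Thus $\|\nabla F\|\le C(1+\|\theta\|)\|\nabla L\|$.

All these points lie in one compact ball. Covering it by finitely many neighborhoods from Lemma 7 gives a finite set $Z\subset\mathbb R$ and $\vartheta\in(0,1)$ such that $\|\nabla F\|\ge c\min\{1,\operatorname{dist}(F,Z)\}^\vartheta$ there. Take $\omega(y)=c'\min\{1,\operatorname{dist}(y,Z)\}^\vartheta$. ∎

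### D.6 Proof of Lemma 6

We use a weighted form of Łojasiewicz's length argument (cf. [1, 14]). Let $L_+=\max_{\|\theta\|\le b}L$ and $L_-=\min\ell'$. Apply Lemma 5 with $k=b^2+1$, and set

$$I_*=3\int_{L_-}^{L_+}\frac{dy}{\omega(y)},\qquad b'=(1+b)e^{I_*}.$$

Choose $\eta_0$ to satisfy the Hessian bound and $2\eta_0(L_+-L_-)\le1$.

Let $\theta(u)$ be the polygonal path with velocity $v=-\nabla L(\theta^{(t)})$ on $[t\eta,(t+1)\eta]$. Follow it until its norm first equals $b'$. Until then $\|\nabla L(\theta(u))+v\|\le\frac12\|v\|$, so

$$-\tfrac d{du}L(\theta(u))\ge\tfrac12\|v\|^2\ge\tfrac13\|v\|\,\|\nabla L(\theta(u))\|.\tag{14}$$

By (12), $a_h\partial_{a_h}L=\langle K_h,\nabla_{K_h}L\rangle=\langle Q_h,\nabla_{Q_h}L\rangle$. Moving from an iterate for time $u\le\eta$ therefore changes each quantity in property 3 by at most $u^2\|v\|^2$. By (14), this is at most $2\eta$ times the decrease of $L$. The total change is at most $2\eta(L_+-L_-)\le1$, so the path stays in $\Omega$.

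Lemma 5 and (14) now give

$$\int\frac{\|v\|}{1+\|\theta(u)\|}\,du\le I_*.$$

Hence $1+\|\theta(u)\|\le b'$. The path never reaches norm $b'$, and its length is at most $b'I_*$. Property 2 follows from (14). ∎

## Appendix E. Sharpness of the learning-rate condition

We prove Proposition 1. Put $\bar\rho=\rho\sqrt d$, and attach to each head the triple $(a,\ \mathbf e^\top K/\bar\rho,\ \mathbf e^\top Q/\bar\rho)$.

**Adam's checkpoint.** Each entry of the triple changes by at most $\eta_t$ per step. Use (12) with $S=M-\mathbf{ee}^\top$ and $\|M\|\le Cs_t^3$. If two entries have magnitude at least $cs_t$ and the clock is small, the third changes by exactly $\eta_t$ times the sign of their product. If the third entry belongs to $K$ or $Q$, that vector moves along $\mathbf e$. By Lemma 2, the clock is as small as needed up to the checkpoint.

Fix $A\ge1$ such that, with probability at least $1-\delta/2$, the three initial magnitudes of every head lie in $[\alpha/A,A\alpha]$ and differ pairwise by at least $\alpha/A$. For small $\gamma$, we have $\eta_t\le\alpha/(16A)$ while $s_t\le(A+2)\alpha$.

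If the product of the triple is negative, all three magnitudes fall at the same rate until the smallest first drops below $\alpha/(8A)$. During the next $\alpha/(2A)$ units of clock, the other two stay above $\alpha/(2A)$. The smallest therefore keeps its direction, changes sign, and reaches magnitude $\alpha/(4A)$.

So by clock $(A+2)\alpha$, every triple has a positive product and magnitudes at least $cs_t$. From then on all three grow at unit rate. At the checkpoint, each head is within $C\alpha$ of $(s,\bar\rho s\mathbf e,\bar\rho s\mathbf e)$, up to flipping the signs of two factors. Such flips commute with GD. Since $s\ge c$, (3) and (15) below give $R_{\rm med}=1+O(\alpha)$ in every layer.

**The restart.** Let $\bar\theta^{(t)}$ be GD on $\ell'$, started with all heads equal to $(s,\bar\rho s\mathbf e,\bar\rho s\mathbf e)$. Its heads keep the form $(a,x\mathbf e,x\mathbf e)$, with

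$$a\leftarrow a(1-\eta\lambda mx^4),\qquad x\leftarrow x(1-\eta ma^2x^2).$$

The quantity $\lambda x^2-a^2$ starts at $(\lambda\rho^2d-1)s^2\ge c$. By Lemma 6 it stays above $c/2$ for small $\eta$. So $a\to0$ and $x$ converges, both geometrically.

At the limit, $a_h=0$ and $SQ_h=S^\top K_h=0$. The Hessian there equals its Gauss–Newton part and is positive semidefinite. In the coordinates where $\lambda=1$, it follows that $\|I-\eta\nabla^2L(\bar\theta^{(t)})\|_{\rm op}\le1+Ce^{-ct}$.

The distance $\epsilon_t$ from the actual trajectory to $\bar\theta^{(t)}$ thus satisfies $\epsilon_0\le C\alpha$ and, while $\epsilon_t\le1$,

$$\epsilon_{t+1}\le(1+Ce^{-ct}+C\epsilon_t)\,\epsilon_t.$$

By induction, $\epsilon_t\le C'\alpha$ for $t\le c'/\alpha$. Since $f(\bar\theta^{(t)})$ is orthogonal to $M^*$, the proposition follows. ∎

For any $\lambda$, Lemma 6 gives $\epsilon_{t+1}\le\frac32\epsilon_t$. This example therefore needs $\Omega(\log(1/\alpha))$ steps even when (4) holds.

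## Appendix F. Connection between the Hessian diagonal and the weights

Let $Q_{h,j}$ be column $j$ of $Q_h$, and let $e_i$ be a coordinate vector. The diagonal entry for $K_h[i,j]$ is

$$a_h^2\,\nabla^2\ell(M)\big[e_iQ_{h,j}^\top,e_iQ_{h,j}^\top\big],\tag{15}$$

which is within constant factors of $a_h^2\|Q_{h,j}\|^2$. The query layer is symmetric.

**Last sentence of Theorem 1.** Let $r=1$. At $\theta_{\rm Adam}$ all factors are $O(s)$. More than half of the heads have $|a_h|\ge s/2$ and $\|K_h\|\|Q_h\|\ge c_0s^2$, so all three of their factors are of order $s$. At $\theta_{\rm SGD}$, one head has all factors of order one and the others are $O(\alpha)$. Now apply (15). ∎

**Proof of Corollary 1.** We have $1/b\le\|M\|\le mrb\max_{h,j}|a_h|\|Q_{h,j}\|$, so the largest entry (15) is at least $c$. At least half of the entries are then at least $c/R$. All heads have the same number of entries, so at least $m/2\ge d/r$ heads have one this large. Since $\|Q_h\|\le b$, these heads satisfy $a_h^2\ge2\kappa$ for some $\kappa>0$ independent of $\theta$. Take $\lambda_0=\kappa/b^2$. ∎

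**Proof of Corollary 2.** Since $|u_i|\le B$, every coordinate has magnitude at most $k=(1+B\max(1,\rho))\bar s$. Head $h$ contributes at most $|a_h|drk^2$ to $\|M\|$. Choose $\bar s$ so that $d^2k^3\le\mu/2$. Then fewer than $d/r$ heads contribute less than $\mu/2$ in total. So at least $d/r$ heads have $|a_h|\ge\mu/(2mdrk^2)=:\sqrt{2\kappa}$. Take $b=k\sqrt{m(1+2dr)}$ and $\lambda_0=\kappa/b^2$. ∎

## Appendix G. Auxiliary lemmas

**Lemma 7 (Łojasiewicz inequality [20], [4, Theorem 3.1]).** *Let $F$ be real-analytic, or $C^1$ and semialgebraic. For every $x_0$ there are $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla F(x)\|\ge c|F(x)-F(x_0)|^\vartheta$ near $x_0$.*

The local step in the next lemma is the thin-band argument of Jin et al. [13]; see [6] for related exit-time bounds. Its constants can be very large, in line with the examples of [9].

**Lemma 8.** *Let $F$ be $C^2$ on $\mathbb R^N$, with $\eta\|\nabla^2F\|_{\rm op}\le\frac12$ on an open ball $\mathcal B$. Let $\mathcal K\subset\mathcal B$ be compact, and suppose $\nabla^2F$ has a negative eigenvalue at every critical point in $\mathcal K$. Fix $\Lambda>0$. Consider the initial points whose gradient descent iterates up to time $T$ stay in $\mathcal K$ and have total length at most $\Lambda$. They have volume at most $Ce^{-T/C}$.*

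*Proof.* Let $\Phi(y)=y-\eta\nabla F(y)$. We first find, for each $x\in\mathcal K$, an open ball $U\subset\mathcal B$ around $x$ such that

$$\operatorname{vol}\{y:\ y,\Phi(y),\dots,\Phi^k(y)\in U\}\le Ce^{-ck}\quad\text{for all }k.\tag{16}$$

If $\nabla F(x)\ne0$, choose $U$ so that $\langle\nabla F(y),\nabla F(x)\rangle\ge\frac12\|\nabla F(x)\|^2$ on it. Every orbit then leaves $U$ within a bounded number of steps.

Otherwise, the symmetric matrix $D\Phi(x)$ is positive definite, with top eigenvalue $\mu>1$ and top eigenspace $V$. Choose $\mu'\in[1,\mu)$ at least as large as its other eigenvalues, and put $\bar\mu=(\mu+\mu')/2>1$. Choose $U$ so that $\|D\Phi-D\Phi(x)\|_{\rm op}\le(\mu-\mu')/4$ on it.

Suppose two points of $U$ differ by $(v,v')\in V\oplus V^\perp$ with $\|v'\|\le\|v\|$. Their images differ by some $(v_+,v_+')$ with $\|v_+\|\ge\bar\mu\|v\|\ge\|v'_+\|$. By induction, the set in (16) meets each line parallel to a fixed vector of $V$ in a set of diameter at most $\bar\mu^{-k}\operatorname{diam}U$. Fubini's theorem gives (16).

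Cover $\mathcal K$ by finitely many such balls, with common constants $c,C$ and Lebesgue number $r_0$. Choose integers $J>\Lambda/r_0$ and $A\ge2$ with $c(A-1)\ge N\log2+1$. We may assume $T\ge A^J$. Put $t_j=A^j\lfloor T/A^J\rfloor$ for $0\le j\le J$.

Each trajectory in the statement has length less than $r_0$ on one of the $J$ windows $[t_j,t_{j+1}]$. During that window it stays in one ball of the cover. On $\mathcal B$ we have $\|\Phi(y)-\Phi(y')\|\ge\frac12\|y-y'\|$, so taking a preimage in $\mathcal B$ multiplies volume by at most $2^N$. The total volume is therefore at most

$$C\sum_{j<J}2^{Nt_j}e^{-c(A-1)t_j}\le CJe^{-t_0}\le C'e^{-T/C'}.\qquad∎$$
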